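# On Strict Saddle Lagrangians and Globally Optimal Stochastic Search for Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when stochastic gradient descent-ascent on a nonconvex Lagrangian finds a global optimum of the constrained problem. We introduce strict saddle Lagrangians, a class that allows the primal problem to have exponentially many spurious local minima. On this class, the single-loop method with a small random perturbation converges globally from every initial point. We then prove that, after a *small* quadratic penalty is added, the class contains every equality-constrained quadratic program whose semidefinite relaxation has a unique, strictly complementary solution that the program can represent. No overparameterization or warm start is needed. When objective and constraints are observed through noisy samples, the last iterate reaches squared error $\epsilon$ after $\tilde O(1/\epsilon)$ samples if the constraint gradients at the optimum are independent. Otherwise a random iterate does so after $\tilde O(1/\epsilon^2)$ samples. Both rates are minimax optimal in $\epsilon$ up to logarithms. With exact data the first becomes polylogarithmic. We also give asymptotic guarantees without uniqueness, strict complementarity or tightness.

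## 1 Introduction

Many estimation and learning tasks take the form
$$\min_{X\in\mathbb R^n} f(X)\quad\text{subject to}\quad \mathcal G(X)=0, \tag{1}$$
where $f$ and $\mathcal G:\mathbb R^n\to\mathbb R^m$ are smooth and nonconvex. If $\mathcal G$ is known only through samples, we cannot project onto the feasible set. The classical alternative (Arrow et al., 1958) is to descend in $X$ and ascend in $Y$ on the Lagrangian
$$\mathcal L(X,Y)=f(X)+\langle Y,\mathcal G(X)\rangle. \tag{2}$$

Without constraints, noisy gradient descent globally minimizes a strict saddle function that has no spurious local minima (Ge et al., 2015; Jin et al., 2017). Chen et al. (2018) sought a counterpart for (2). They singled out Lagrangians whose equilibria are either stable and globally optimal, or unstable in the primal variable. Their algorithmic result is an asymptotic analysis of one example, the leading generalized eigenvector of two commuting matrices. They left open how to find stable equilibria in general.

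The difficulty is that an unstable equilibrium can be a true local minimum of (1). This already happens for the quadratically constrained quadratic program (QCQP)
$$\min_{X\in\mathbb R^{d\times r}}\ \langle C,XX^\top\rangle\quad\text{subject to}\quad \langle A_i,XX^\top\rangle=b_i,\quad i=1,\dots,m. \tag{3}$$
For $r=1$, this is a general equality-constrained QCQP, since linear terms can be homogenized. For any $r$, it is the Burer–Monteiro factorization of a semidefinite program (SDP). Spurious local minima can persist until $r\approx\sqrt{2m}$, even if the SDP has a unique, strictly complementary solution of rank one (Waldspurger and Waters, 2020). Accordingly, general guarantees have required $r\gtrsim\sqrt{2m}$ (Boumal et al., 2020; Cifuentes and Moitra, 2022), or primal and dual variables that start near a solution (Ding et al., 2025).

We show that these local minima do not obstruct gradient descent-ascent. There are two parts.

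- *Convergence (Theorem 2).* Suppose that at each point either $\mathcal L$ has negative primal curvature, or the dual gradient points toward an optimal multiplier, up to an error controlled by the primal gradient. Under growth and smoothness conditions, perturbed stochastic gradient descent-ascent then converges to a global optimum.
- *Landscape (Theorem 1).* For (3), a single nondegenerate stable equilibrium forces this alternative everywhere, provided the quadratic penalty is small enough.

Together they give the following iteration counts for expected squared distance $\epsilon$ to the global optima of (3). They hold for every $r$ at least the rank of the SDP solution. Each iteration uses two samples, and the algorithm stores $O(dr+m)$ numbers between iterations.

| | Exact data | Noisy data | Lower bound, noisy data |
|---|---|---|---|
| Independent constraint gradients (last iterate) | $\mathrm{polylog}(d/\epsilon)$ | $\tilde O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
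| General case (random iterate) | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon^2)$ | $\Omega(1/\epsilon^2)$ |

The upper bounds omit a polynomial in a condition number defined in Section 3. Theorem 4 treats degenerate problems. It also shows that the second moment of the iterates solves the SDP when the relaxation is not tight, even for $r=1$.

Several lines of work are close to ours. Online generalized eigenvector methods (Bhatia et al., 2018; Li and Jordan, 2021) treat the case $m=r=1$. Methods for general stochastic constraints find first-order or second-order stationary points (Cui et al., 2026; Bollapragada and Kumar, 2026), which for (3) may be spurious. Low-memory SDP solvers (Yurtsever et al., 2021; Ding et al., 2021) converge globally, but they use exact data and eigenvalue subroutines. We know of no earlier global guarantee for a single-loop gradient method on (3) at the rank of the solution, for general constraints.

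**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For an orthogonal projector $P$, let $P^\perp=I-P$. The symbol $\mathrm{poly}(\cdot)$ denotes a quantity bounded by a universal polynomial in its arguments.

## 2 Characterization of Lagrangian Landscapes

We start from the terminology of Chen et al. (2018).

**Definition 1.** A pair $(X,Y)$ is an *equilibrium* if $\nabla_X\mathcal L(X,Y)=0$ and $\mathcal G(X)=0$. It is *unstable* if $\nabla_X^2\mathcal L(X,Y)$ has a negative eigenvalue. It is *stable* if this Hessian is positive semidefinite and a restricted strong convexity condition holds.

In general, conditions on equilibria alone cannot make (1) tractable. Let $h$ have a unique nondegenerate global minimizer with value $0$, and let all its other critical values exceed $1$. Consider
$$\min_{x,z}\ h(x)+(1-h(x))z^2\quad\text{subject to}\quad z=0.$$
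The optimal equilibrium has a positive definite Hessian, and every other equilibrium is unstable in the direction $z$. Yet solving this problem amounts to globally minimizing $h$. We therefore need a condition that also covers wrong multipliers.

Fix $R,D\ge2$ and let $\mathcal D=\{(X,Y):\|X\|\le R+1,\ \|Y\|\le D\}$.

**Definition 2.** Let $\mathcal X^*\subset\{\|X\|\le R\}$ be a nonempty compact set of feasible points with common objective value $f^*$. Let $\Delta(X)=\mathrm{dist}(X,\mathcal X^*)$, and let $\|Y^*\|\le D-1$. We call $\mathcal L$ a *$K$-strict saddle Lagrangian* if every $(X,Y)\in\mathcal D$ satisfies the following.

- **(P1)** $\mathcal L(X,Y^*)-f^*\ge\Delta(X)^2/K$.
- **(P2)** Either $\lambda_{\min}(\nabla_X^2\mathcal L(X,Y))\le-1/K$, or
$$\langle Y-Y^*,\mathcal G(X)\rangle\le-\Delta(X)^2/K+K\|\nabla_X\mathcal L(X,Y)\|^2.$$
- **(P3)** If $\|X\|\ge R-1$, then $\langle\nabla_X\mathcal L(X,Y),X\rangle\ge\|X\|$.

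We call $\mathcal L$ *regular* if also $\|\nabla\mathcal G(X)^\top v\|\ge\|v\|/K$ for all $X\in\mathcal X^*$ and $v\in\mathbb R^m$.

All these conditions weaken as $K$ grows. By (P1), $\mathcal X^*$ is the set of global optima in the ball. Condition (P3) only keeps the boundary of the ball from creating traps.

The main condition is (P2). It implies that every non-optimal equilibrium is unstable. For $m=0$, it is the usual alternative between negative curvature and a gradient error bound.

Given (P1), a sufficient condition for (P2) is that every point has either curvature at most $-1/K$ or the Polyak–Łojasiewicz bound $\mathcal L(X,Y)-\min\mathcal L(\cdot,Y)\le K\|\nabla_X\mathcal L\|^2$. This follows from $\langle Y-Y^*,\mathcal G(X)\rangle=\mathcal L(X,Y)-\mathcal L(X,Y^*)$ and $\min\mathcal L(\cdot,Y)\le f^*$. For QCQPs we need no such hypothesis.

## 3 Quadratically Constrained Quadratic Programs

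Let $C,A_1,\dots,A_m$ be symmetric and let $1\le r\le d$. Define
$$\mathcal A(M)=(\langle A_i,M\rangle)_{i\le m},\qquad \mathcal G(X)=\mathcal A(XX^\top)-b,\qquad S(Y)=C+\sum_iY_iA_i.$$
The relaxation of (3) is
$$\min_{Z\succeq0}\ \langle C,Z\rangle\quad\text{subject to}\quad\mathcal A(Z)=b. \tag{4}$$
Adding $\frac\rho2\|\mathcal G\|^2$ to the objective changes neither the problem nor its equilibria. The Lagrangian becomes
$$\mathcal L(X,Y)=\langle C,XX^\top\rangle+\tfrac\rho2\|\mathcal G(X)\|^2+\langle Y,\mathcal G(X)\rangle. \tag{5}$$
Its equilibria are given by $\mathcal G(X)=0$ and $S(Y)X=0$. For $\rho=0$, the primal Hessian is $2I_r\otimes S(Y)$. Our precise version of the existence of a stable equilibrium is the following.

**Assumption 1.** There is an equilibrium $(X^*,Y^*)$ with $X^*\ne0$. With $Z^*=X^*X^{*\top}$, $S^*=S(Y^*)$, and $Q$ the projector onto the column space of $X^*$, there are $\gamma,s>0$ such that:

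- **(a)** $S^*\succeq\gamma Q^\perp$;
- **(b)** $\|\mathcal A(M)\|\ge s\|M\|$ for every symmetric $M$ with $M=QMQ$.

Under (a), the solutions of (4) are the feasible $Z$ with $Z=QZQ$. So Assumption 1 says exactly that (4) has a unique solution, nonzero and of rank at most $r$, together with a strictly complementary multiplier.

Uniqueness and strict complementarity are generic (Alizadeh et al., 1997). They also hold in standard models of $\mathbb Z_2$ synchronization, community detection and matrix completion (Ding and Udell, 2021). The leading generalized eigenvector problem has $C=-A$, $A_1=B\succ0$ and $b=1$. It satisfies Assumption 1 whenever its top eigenvalue is simple, whether or not $A$ and $B$ commute.

Let $L=\max_{\|v\|=1}\|\sum_iv_iA_i\|_2$, so that $\|\mathcal A(XU^\top)\|\le L\|X\|\|U\|$. Let $\lambda_*$ be the smallest nonzero eigenvalue of $Z^*$. The *condition number* $\chi\ge2$ is any upper bound on
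$$\|C\|_2,\quad L,\quad\|b\|,\quad\operatorname{tr}Z^*,\quad\|Y^*\|,\quad1/\gamma,\quad1/s,\quad1/\lambda_*,\quad\rho,\quad1/\rho.$$

### 3.1 Invariant Group and Quadratic Growth

The Lagrangian is invariant under $X\mapsto X\Psi$ for orthogonal $\Psi$. We therefore measure the distance $\Delta(X)$ to the orbit $\mathcal X^*=\{X:XX^\top=Z^*\}$. Define
$$\mathcal E(X)=\langle S^*,XX^\top\rangle+\rho\|\mathcal G(X)\|^2.$$

**Lemma 1.** Under Assumption 1, every $X$ satisfies
$$\Delta(X)^2\le\mathrm{poly}(\chi)(1+\|X\|)^2\,\mathcal E(X)\qquad\text{and}\qquad\|X\|^2\le\mathrm{poly}(\chi)(1+\mathcal E(X)).$$

Growth bounds of this kind are known; see Ding et al. (2025) and Ding (2026). Appendix A.1 gives a short proof of the form we need.

### 3.2 Negative Curvature vs. Dual Progress

The next lemma compares an arbitrary point with an equilibrium. It uses neither (a) nor (b).

**Lemma 2.** Let $(X^*,Y^*)$ be any equilibrium, and define $Z^*,Q,\Delta,\mathcal E$ as above. Suppose $\nabla_X^2\mathcal L(X,Y)\succeq-\kappa I$ with $\kappa\ge0$. Then for every $t>0$,
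$$\langle Y-Y^*,\mathcal G(X)\rangle+\mathcal E(X)\le2\rho L^2\|Z^*\|_2\langle Q^\perp,XX^\top\rangle+\Big(\frac\kappa2+2\rho L^2t^2\Big)\Delta^2+\Big(1+\frac\Delta t\Big)\Delta\,\|\nabla_X\mathcal L\|. \tag{6}$$

The proof is in Appendix A.2. Only the first term on the right survives at a second-order stationary point of $\mathcal L(\cdot,Y)$, on letting $t\to0$. That term does not involve $Y$, and for small $\rho$ it is dominated by $\mathcal E(X)\ge\gamma\langle Q^\perp,XX^\top\rangle$. This leads to our landscape theorem.

**Theorem 1.** Suppose Assumption 1 holds and
$$0<\rho\le\frac{\gamma}{8L^2\|Z^*\|_2}. \tag{7}$$
For every $D\ge\chi+1$ there is $R_0=\mathrm{poly}(\chi,D)$ such that, for all $R\ge R_0$, the function (5) is a $K$-strict saddle Lagrangian with $K=\mathrm{poly}(\chi,R)$.

The proof is in Appendix A.3. Some upper bound on $\rho$ is necessary. For $r=1$ and the constraints $x_i^2=1$, each of the $2^d$ sign vectors is a local minimum and, with a suitable multiplier, an equilibrium. Its Hessian is $2S(Y)+4\rho I$. A large penalty makes all these Hessians positive definite, and then (P2) fails.

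## 4 Stochastic Search for Online Constrained Optimization

We return to the general problem (1). At step $k$ we receive a sample $\xi^{(k)}$, which gives estimates $\widehat\nabla$ of $\nabla_X\mathcal L$ and $\widehat{\mathcal G}$ of $\mathcal G$. We also draw an independent $\zeta^{(k)}$ uniformly from the unit sphere of $\mathbb R^n$. Let $\Pi_R$ denote projection onto the centered ball of radius $R$. From any $\|X^{(0)}\|\le R$ and $\|Y^{(0)}\|\le D$, we run
$$\begin{aligned}\text{Primal update:}\quad&X^{(k+1)}=\Pi_R\Big(X^{(k)}-\eta\big(\widehat\nabla(X^{(k)},Y^{(k)};\xi^{(k)})+\sigma\zeta^{(k)}\big)\Big),\\ \text{Dual update:}\quad&Y^{(k+1)}=\Pi_D\Big(Y^{(k)}+\alpha\,\widehat{\mathcal G}(X^{(k)};\xi^{(k)})\Big).\end{aligned} \tag{8}$$

### 4.1 Convergence Analysis for Strict Saddle Lagrangians

**Assumption 2.** The samples are i.i.d. There are $K\ge\max\{R,D\}$ and $0<\sigma\le K$ such that the following hold on $\mathcal D$. Lipschitz constants refer to the distance $\|X-X'\|+\|Y-Y'\|$.

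- **(a)** $\widehat\nabla$ and $\widehat{\mathcal G}$ are unbiased, each with mean squared error at most $\sigma^2$.
- **(b)** For almost every sample, both are bounded in norm by $K$ and are $K$-Lipschitz.
- **(c)** $\nabla_X^2\mathcal L$ is $K$-Lipschitz in spectral norm.

With exact data, $\sigma$ may be arbitrarily small. For a sufficiently small absolute constant $c>0$, we require
$$\iota\ge\max\Big\{1,\ \log\frac{\sqrt n}{\eta\sigma}\Big\},\qquad0<\eta\le\frac{c}{K^7\iota^3},\qquad0<\alpha\le\frac{c\,\eta}{K^{11}\iota^4}. \tag{9}$$
Write $\nabla_k=\nabla_X\mathcal L(X^{(k)},Y^{(k)})$, and set
$$H=\lceil2K\iota/\eta\rceil+2,\qquad T=\eta H\in[2K\iota,3K\iota],\qquad\theta=2^{-19}K^{-2}T^{-4}.$$

The first lemma says that negative curvature is soon followed by large gradients, even though the multiplier keeps reacting to the primal iterate.

**Lemma 3.** Suppose Assumption 2, (P3) and (9) hold. If $\lambda_{\min}(\nabla_X^2\mathcal L(X^{(0)},Y^{(0)}))\le-1/K$, then $\frac1H\sum_{j<H}\mathbb E\|\nabla_j\|^2\ge\theta$.

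The second lemma tracks a potential. Define
$$W=\mathcal L(X,Y)-f^*+\tfrac32K^3\|Y-Y^*\|^2,\qquad\Gamma=2\|\mathcal G(X)\|^2+3K^3\langle Y-Y^*,\mathcal G(X)\rangle.$$
A subscript $k$ denotes evaluation at the $k$-th iterate.

**Lemma 4.** Suppose Assumption 2, (P3) and (9) hold, and $\|Y^*\|\le D-1$. Then
$$\mathbb E[W_{k+1}\mid X^{(k)},Y^{(k)}]\le W_k-\tfrac34\eta\|\nabla_k\|^2+\alpha\Gamma_k+3K\eta^2\sigma^2.$$

The proofs are in Appendices B.1 and B.2. Combining the lemmas with (P1) and (P2) gives our convergence theorem.

**Theorem 2.** Let $\mathcal L$ be a $K$-strict saddle Lagrangian, and suppose Assumption 2 and (9) hold. For every initial point and every $N\ge1$,
$$\frac1N\sum_{k<N}\mathbb E\,\Delta(X^{(k)})^2\le\frac{10K^5}{\alpha N}+\frac{3K\eta^2\sigma^2}{\alpha}. \tag{10}$$
If $\mathcal L$ is regular, then also
$$\mathbb E\Big[\Delta(X^{(N)})^2+\|Y^{(N)}-Y^*\|^2\Big]\le24K^6\exp\Big(-\frac{\alpha N}{5K^7}\Big)+\frac{42K^9\eta^2\sigma^2}{\alpha}. \tag{11}$$

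*Proof sketch.* Away from negative curvature, (P2) makes $W$ decrease, up to noise. A step with negative curvature can increase $W$ by order $\alpha$. By Lemma 3, that increase is paid for by the primal descent of the next $H$ steps. Appendix B.3 has the full proof. ∎

Bound (11) has the same form as the bound for stochastic gradient descent on a strongly convex function. It holds even when the algorithm starts at a spurious local minimum.

### 4.2 Sample Complexity for Online QCQP

Suppose we observe i.i.d. unbiased estimates of $(C,\mathcal A,b)$ whose values of $\|C\|_2$, $L$ and $\|b\|$ are at most $\chi$. Each step takes two independent estimates, marked by a hat and a tilde, and uses
$$\widehat{\mathcal G}=\tilde{\mathcal A}(XX^\top)-\tilde b,\qquad\widehat\nabla=2\Big(\hat C+\sum_i(Y_i+\rho\,\widehat{\mathcal G}_i)\hat A_i\Big)X. \tag{12}$$
Let $\sigma_0^2$ be the largest mean squared error of these estimators on $\mathcal D$.

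**Theorem 3.** Suppose Assumption 1 and (7) hold. Take $D=\chi+1$ and $R=R_0$. For every $\epsilon\in(0,1)$ there are $\eta,\alpha,\sigma$ such that the following hold from every initial point. Here $\tilde O$ hides $\mathrm{poly}(\chi,\log(2d/\epsilon))$.

1. For some $N=\tilde O(1/\epsilon+\sigma_0^2/\epsilon^2)$ and $k$ uniform in $\{0,\dots,N-1\}$, we have $\mathbb E\,\Delta(X^{(k)})^2\le\epsilon$.
2. Suppose also that $\|\sum_iv_iA_iX^*\|\ge\|v\|/\chi$ for all $v$. Then $\mathbb E[\Delta(X^{(N)})^2+\|Y^{(N)}-Y^*\|^2]\le\epsilon$ for all $N\ge N_0$, where $N_0=\tilde O(1+\sigma_0^2/\epsilon)$.

Appendix B.4 gives the proof and the parameters. The dependence on $\epsilon$ under noise cannot be improved beyond logarithms, even with unlimited memory and computation.

**Proposition 1.** Let $0<\sigma_0\le1$. Consider instances with $d=m=2$ and $r=1$ that satisfy Assumption 1 and (7), with $\chi$ at most an absolute constant and noise level at most $\sigma_0$. Every estimator $\hat X$ based on $N$ samples has worst-case risk $\mathbb E\,\Delta(\hat X)^2\ge\sigma_0/(64\sqrt N)$. Under the additional hypothesis of Theorem 3(2), its worst-case risk is at least $\sigma_0^2/(256N)$.

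The proof is in Appendix B.5.

### 4.3 What If Assumption 1 Fails?

The same algorithm still has a precise limiting behavior. Suppose only that the solution set $\mathcal Z^*$ of (4) is nonempty and bounded, and that some $Y^*$ satisfies $S(Y^*)\succeq0$ and $S(Y^*)Z=0$ for $Z\in\mathcal Z^*$. Primal and dual strict feasibility are enough for this.

**Theorem 4.** Let $D\ge\|Y^*\|+2$. For each $\rho>0$, fix a sufficiently large $R$ and a value of $\sigma$ as in Assumption 2. Run (8) with the estimators (12) and with $\eta=N^{-1/4}$, $\alpha=N^{-1/2}$. Let $Z=X^{(k)}X^{(k)\top}$, where $k$ is uniform in $\{0,\dots,N-1\}$.

1. For every $r\ge1$, $\ \lim_{\rho\to0}\limsup_{N\to\infty}\mathrm{dist}(\mathbb EZ,\mathcal Z^*)=0$.
2. If every solution of (4) has rank at most $r$, then $\lim_{\rho\to0}\limsup_{N\to\infty}\mathbb E\,\mathrm{dist}(Z,\mathcal Z^*)=0$.

The proof is in Appendix C. Thus the iterates solve the relaxation on average. When all its solutions have rank at most $r$, individual iterates solve (3), with no need for uniqueness or an eigengap.

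## 5 Discussion

We close with the origins of our techniques and the limits of the results.

- Testing the Hessian along the weakest singular direction of $X$ goes back to Burer and Monteiro (2005). A quantitative form is Lemma 3.9 of Cifuentes and Moitra (2022). Those arguments certify optimality when $X$ is nearly rank deficient. Lemma 2 also applies when $X$ has full rank and is far from optimal, and then it certifies progress of the multiplier. The direction from $X$ to the nearest solution is standard in matrix recovery (Ge et al., 2017).
- The reflection coupling in Lemma 3, and the conversion of displacement into gradient norm, follow Jin et al. (2017, 2021). We extend them to a multiplier that moves with the iterate. Charging negative curvature to later descent then gives the global last-iterate bound.
- Global rates for descent-ascent are known under two-sided Polyak–Łojasiewicz conditions (Yang et al., 2020). Those conditions exclude non-optimal equilibria, which Definition 2 permits.
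- Our polynomials in $\chi$ are large, and $\chi$ itself may grow with $d$. The step sizes in Theorem 3 require a bound on $\chi$. We assume bounded samples and use injected noise. We do not cover inequality constraints, or the matrix constraint $X^\top BX=I_r$ with $r>1$.

## A Proofs for the Landscape

### A.1 Proof of Lemma 1

Let $X_1=QX$ and $X_2=Q^\perp X$. Assumption 1(a) gives $\gamma\|X_2\|^2\le\mathcal E$. Since $XX^\top-X_1X_1^\top=XX_2^\top+X_2X_1^\top$, Assumption 1(b) gives
$$s\|X_1X_1^\top-Z^*\|\le\|\mathcal G(X)\|+2L\|X\|\|X_2\|\le\big(\rho^{-1/2}+2L\gamma^{-1/2}\|X\|\big)\sqrt{\mathcal E}. \tag{13}$$

Let $r_*=\operatorname{rank}Z^*$, and write $Q=VV^\top$ with $V^\top V=I_{r_*}$. Put $M=V^\top XX^\top V$ and $M_*=V^\top Z^*V\succeq\lambda_*I$. Since $r\ge r_*$, there is a polar decomposition $V^\top X=M^{1/2}O$ with $OO^\top=I_{r_*}$. The matrix $VM_*^{1/2}O$ lies in $\mathcal X^*$. Hence $\Delta(X)\le\|X_2\|+\|E\|$, where $E=M^{1/2}-M_*^{1/2}$.

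We have $M^{1/2}E+EM_*^{1/2}=M-M_*$. Taking the inner product with $E$ gives
$$\sqrt{\lambda_*}\,\|E\|\le\|M-M_*\|=\|X_1X_1^\top-Z^*\|.$$
With (13), this proves the first claim.

For the second, note that $\|X_1\|^2\le\operatorname{tr}Z^*+\sqrt{r_*}\,\|X_1X_1^\top-Z^*\|$ and $r_*\le\operatorname{tr}Z^*/\lambda_*\le\chi^2$. Thus $\|X\|^2\le\mathrm{poly}(\chi)(1+\mathcal E+\|X\|\sqrt{\mathcal E})$. Young's inequality absorbs the last term. ∎

### A.2 Proof of Lemma 2

Write $Z=XX^\top$, $\bar S=S(Y+\rho\,\mathcal G(X))$ and $\nabla=\nabla_X\mathcal L(X,Y)$. Differentiating (5) gives
$$\nabla=2\bar SX,\qquad\nabla_X^2\mathcal L[U,U]=2\langle\bar S,UU^\top\rangle+4\rho\|\mathcal A(XU^\top)\|^2.$$
Let $\varsigma$ be the $r$-th singular value of $X$, with unit right singular vector $w$. Testing the Hessian on $uw^\top$ for all unit vectors $u$ gives
$$\bar S\succeq-(\kappa/2+2\rho L^2\varsigma^2)I. \tag{14}$$
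Since $\mathcal A(Z-Z^*)=\mathcal G(X)$ and $S^*Z^*=0$, we also have
$$\langle Y-Y^*,\mathcal G(X)\rangle+\mathcal E(X)=\langle\bar S,Z-Z^*\rangle. \tag{15}$$
Neither (14) nor (15) uses a bound on the rank of $Z^*$.

Let $\bar X\in\mathcal X^*$ be nearest to $X$, and put $U=X-\bar X$, so $\|U\|=\Delta$. Expanding $Z^*=(X-U)(X-U)^\top$ gives
$$\langle\bar S,Z-Z^*\rangle=\langle\nabla,U\rangle-\langle\bar S,UU^\top\rangle\le\Delta\|\nabla\|-\langle\bar S,UU^\top\rangle.$$
If $\varsigma\le t$, then (14) immediately gives (6).

Suppose $\varsigma>t$. Let $P=XX^\dagger$ be the projector onto the column space of $X$, which has rank $r$. Then $\|\bar SP\|_2\le\|\nabla\|/(2t)$. Since $\bar S-P^\perp\bar SP^\perp=P\bar S+P^\perp\bar SP$, inequality (14) yields
$$-\langle\bar S,UU^\top\rangle\le\frac{\|\nabla\|}{t}\Delta^2+\frac\kappa2\Delta^2+2\rho L^2\varsigma^2\|P^\perp U\|^2.$$
Now $P^\perp U=-P^\perp\bar X$. Because $\operatorname{rank}Q\le\operatorname{rank}P$, we have $\langle P^\perp,Q\rangle\le\langle Q^\perp,P\rangle$. Finally, $\varsigma^2P\preceq Z$. Therefore
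$$\varsigma^2\|P^\perp U\|^2=\varsigma^2\langle P^\perp,Z^*\rangle\le\varsigma^2\|Z^*\|_2\langle Q^\perp,P\rangle\le\|Z^*\|_2\langle Q^\perp,Z\rangle.$$
This proves (6). ∎

### A.3 Proof of Theorem 1

**(P3).** Put $v=Y-Y^*$. Then
$$\tfrac12\langle\nabla_X\mathcal L,X\rangle=\langle\bar S,Z\rangle=\mathcal E+\langle v+\rho b,\mathcal G\rangle+\langle v,b\rangle\ge\frac{\mathcal E}2-\frac{\|v+\rho b\|^2}{2\rho}-\|v\|\|b\|. \tag{16}$$
By Lemma 1, the right side is at least $\|X\|^2/\mathrm{poly}(\chi)-\mathrm{poly}(\chi,D)$. This gives (P3) for all $R\ge R_0=\mathrm{poly}(\chi,D)$. We take $R_0\ge\chi$, so that the ball contains $\mathcal X^*$.

**(P1).** Lemma 1 gives $\mathcal E\ge\mu\Delta^2$ on $\mathcal D$, with $1/\mu=\mathrm{poly}(\chi,R)$. Hence
$$\mathcal L(X,Y^*)-f^*=\langle S^*,Z\rangle+\tfrac\rho2\|\mathcal G\|^2\ge\mu\Delta^2/2.$$

**(P2).** Set $\kappa=\mu/4$ and $t^2=\mu/(16\rho L^2)$, and suppose $\nabla_X^2\mathcal L\succeq-\kappa I$. By (7) and Assumption 1(a), the first term on the right of (6) is at most $\mathcal E/4$. The second equals $\mu\Delta^2/4\le\mathcal E/4$. With $B=1+(2R+1)/t$, the third is at most
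$$B\Delta\|\nabla\|\le\mathcal E/4+B^2\|\nabla\|^2/\mu.$$
Thus $\langle v,\mathcal G\rangle\le-\mu\Delta^2/4+B^2\|\nabla\|^2/\mu$. It suffices to take $K=\max\{4,B^2\}/\mu$. ∎

## B Proofs for the Convergence Rates

Every smallness condition on $\eta$ and $\alpha$ below follows from (9) and $2K\iota\le T\le3K\iota$, once $c$ is small enough.

### B.1 Proof of Lemma 3

Each step moves $X$ by at most $2K\eta$. Suppose first that $\|X^{(0)}\|\ge R-1/2$. Then (P3) gives $\|\nabla_j\|\ge1$ for $0\le j\le1/(4K\eta)$. The average in the lemma is therefore at least $1/(4KT)\ge\theta$.

Now assume $\|X^{(0)}\|<R-1/2$. Put $\delta=1/(64KT)$, and let $\tau$ be the first $j$ with $\|X^{(j)}-X^{(0)}\|>\delta$. The primal projection is inactive in all steps $j<\tau$. We also have $\alpha KH\le\delta/2$, so $\|Y^{(j)}-Y^{(0)}\|\le\delta/2$ for $j\le H$.

**Step 1: a coupling.** Let $\mathcal H$ be the initial primal Hessian. Let $p$ be a unit eigenvector for its smallest eigenvalue $-\nu\le-1/K$, and put $\beta=1+\eta\nu=\|I-\eta\mathcal H\|_2$.

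Run a second copy $(X',Y')$ of the algorithm with the same randomness, except that $\zeta^{(0)}$ is reflected in the hyperplane orthogonal to $p$. Both copies have the same law. Let $\tau'$ be the exit time of the second copy, and set
$$u_j=X^{(j)}-X'^{(j)},\qquad z_j=Y^{(j)}-Y'^{(j)}.$$
Then $z_1=0$ and $u_1=-2\eta\sigma\langle\zeta^{(0)},p\rangle p$.

The variable $\langle\zeta^{(0)},p\rangle^2$ has mean $1/n$ and second moment at most $3/n^2$. By the Paley–Zygmund inequality, it is at least $1/(4n)$ with probability at least $3/16$. Condition on such a value of $\zeta^{(0)}$. Changing the sign of $p$ if necessary, we have $u_1=h_1p$ with $h_1\ge\eta\sigma/\sqrt n\ge e^{-\iota}$. Put $h_j=h_1\beta^{j-1}$. Since $\beta\ge e^{\eta/(2K)}$, the choice of $H$ gives $h_H>1$.

**Step 2: the copies separate.** Let $\hat u_j=u_j/h_j-p$, so $\hat u_1=0$. Let $\pi$ be the first $j\ge1$ with $\|\hat u_j\|>1/2$, and let $J=\min\{\tau,\tau',\pi,H\}$.

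For $1\le j<J$ we have $\|u_j\|\le2h_j$. The dual projection is nonexpansive, so
$$\|z_j\|\le\alpha K\sum_{i<j}\|u_i\|\le2\alpha KHh_j\le\delta h_j.$$
We can write
$$u_{j+1}=(I-\eta\mathcal H)u_j-\eta(B_j+M_j).$$
Here $B_j$ is the difference of the two exact gradients minus $\mathcal Hu_j$, and $M_j$ is the difference of the two sampling errors. By Assumption 2,
$$\|B_j\|\le K(\delta+\delta/2)\|u_j\|+K\|z_j\|\le4K\delta h_j.$$
Given the past, $M_j$ has mean zero and second moment at most $K^2(\|u_j\|+\|z_j\|)^2\le9K^2h_j^2$.

The matrix $(I-\eta\mathcal H)/\beta$ has norm one and fixes $p$. Hence, for $1\le j<J$,
$$\mathbb E\big[\|\hat u_{j+1}\|^2\mid\text{past}\big]\le(\|\hat u_j\|+4\eta K\delta)^2+9\eta^2K^2\le\|\hat u_j\|^2+4\eta K\delta+10\eta^2K^2.$$
Summing up to the stopping time gives $\mathbb E\|\hat u_J\|^2\le4TK\delta+10TK^2\eta\le1/8$. So $\|\hat u_J\|\le1/2$ with conditional probability at least $1/2$.

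On this event $J\ne\pi$. If both $\tau$ and $\tau'$ exceeded $H$, we would have $J=H$ and $2\delta\ge\|u_H\|\ge h_H/2>1/2$, which is false. Thus $\mathbb P(\min\{\tau,\tau'\}\le H)\ge3/32$ unconditionally. By symmetry, $\mathbb P(\tau\le H)\ge3/64$.

**Step 3: exit requires large gradients.** Up to time $\min\{\tau,H\}$, the displacement of $X$ equals $-\eta\sum_j\nabla_j$ plus a stopped martingale. That martingale has second moment at most $2\eta^2H\sigma^2\le2\eta TK^2$. Its norm exceeds $\delta/2$ with probability at most $8\eta TK^2/\delta^2\le1/64$.

Therefore $\eta\sum_{j<H}\|\nabla_j\|\ge\delta/2$ with probability at least $1/32$. By the Cauchy–Schwarz inequality,
$$\frac1H\sum_{j<H}\mathbb E\|\nabla_j\|^2\ge\frac1{32}\Big(\frac{\delta}{2T}\Big)^2=\theta.\qquad∎$$

### B.2 Proof of Lemma 4

Put $\lambda=3K^3$. Let $(X,Y)$ be the current iterate, and let $(\tilde X,\tilde Y)=(X+x,Y+y)$ be the update before projection. Then $\|\tilde X\|\le R+1$.

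Neither projection increases $W$. By (P3), $W(\cdot,Y^{(k+1)})$ increases along rays between the radii $R$ and $R+1$. Also, $W(\tilde X,\cdot)$ equals a constant plus $\lambda/2$ times the squared distance to $Y^*-\mathcal G(\tilde X)/\lambda$. That point lies in the dual ball. Hence
$$W_{k+1}\le W(\tilde X,Y^{(k+1)})\le W(\tilde X,\tilde Y).$$
Since $\nabla_X\mathcal L$ and $\mathcal G$ are $K$-Lipschitz,
$$W(\tilde X,\tilde Y)\le W_k+\langle\nabla_k,x\rangle+\langle\mathcal G(X)+\lambda(Y-Y^*),y\rangle+K\|x\|^2+\lambda\|y\|^2.$$
The conditional means of $x$ and $y$ are $-\eta\nabla_k$ and $\alpha\mathcal G(X)$. Their second moments are at most $\eta^2(\|\nabla_k\|^2+2\sigma^2)$ and $\alpha^2(\|\mathcal G(X)\|^2+\sigma^2)$. The claim follows from $K\eta\le1/4$, $\lambda\alpha\le1$ and $\lambda\alpha^2\le K\eta^2$. ∎

### B.3 Proof of Theorem 2

**Bounds on $W$ and $\Gamma$.** Put $v=Y-Y^*$. By (P1), $\nabla_X\mathcal L(\cdot,Y^*)$ vanishes on $\mathcal X^*$, and
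$$\Delta^2/K\le\mathcal L(X,Y^*)-f^*\le K\Delta^2/2.$$
Since $\|\mathcal G\|\le K\Delta$, we have $|\langle v,\mathcal G\rangle|\le\Delta^2/(2K)+K^3\|v\|^2/2$. Therefore
$$\frac{\Delta^2}{2K}+K^3\|v\|^2\le W\le K\Delta^2+2K^3\|v\|^2. \tag{17}$$
Along the iterates, $\Delta\le2K$, $\|v\|\le2K$ and $\|\mathcal G\|\le K$. It follows that
$$W\le9K^5,\qquad\Gamma\le9K^3W,\qquad\Gamma+\Delta^2\le7K^5.$$
Let $F_k$ be the event that the primal Hessian at step $k$ has an eigenvalue at most $-1/K$. Outside $F_k$, (P2) gives $\Gamma_k\le-K^2\Delta_k^2+3K^4\|\nabla_k\|^2$. So in all cases,
$$\Gamma_k\le-\Delta_k^2+3K^4\|\nabla_k\|^2+7K^5\mathbf 1_{F_k}.$$

**Two recursions.** Write $w_k=\mathbb EW_k$, $a_k=\mathbb E\|\nabla_k\|^2$ and $\varepsilon_0=3K\eta^2\sigma^2$. Lemma 3 and the Markov property give
$$\mathbb P(F_k)\le\frac1{\theta H}\sum_{j=k}^{k+H-1}a_j.$$
We have $3K^4\alpha\le\eta/4$ and $7K^5\alpha/\theta\le\eta/16$. Lemma 4 therefore yields
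$$w_{k+1}\le w_k-\alpha\,\mathbb E\Delta_k^2-\frac\eta2a_k+\frac{\eta}{16H}\sum_{j=k}^{k+H-1}a_j+\varepsilon_0. \tag{18}$$

For $k$ near $N$, this involves iterates after time $N$, which we define by continuing the algorithm. To control them, Lemma 4 also gives
$$w_{k+1}\le(1+9K^3\alpha)w_k-\tfrac\eta2a_k+\varepsilon_0.$$
Iterate this from $N$ to $N+H$. Since $(1+9K^3\alpha)^H\le2$ and $w_{N+H}\ge0$, we obtain
$$\eta\sum_{j=N}^{N+H-1}a_j\le4(w_N+H\varepsilon_0). \tag{19}$$

**Proof of (10).** Sum (18) over $k<N$. Each $a_j$ with $j<N$ has a nonpositive total coefficient. Each $a_j$ with $j\ge N$ has coefficient at most $\eta/16$. By (19),
$$\tfrac34w_N+\alpha\sum_{k<N}\mathbb E\Delta_k^2\le w_0+\tfrac14H\varepsilon_0+N\varepsilon_0.$$
Since $w_N\ge0$, $w_0\le9K^5$ and $H\varepsilon_0\le1$, this gives (10).

**Proof of (11).** Let $\bar X\in\mathcal X^*$ be nearest to $X$. Then $\nabla_X\mathcal L(\bar X,Y)=\nabla\mathcal G(\bar X)^\top v$, so regularity gives
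$$\|v\|/K\le\|\nabla_X\mathcal L(X,Y)\|+K\Delta.$$
With (17), this implies $w_k\le5K^7(\mathbb E\Delta_k^2+a_k)$. Put $q=1-\alpha/(5K^7)$. Since $\alpha\le\eta/4$, inequality (18) gives
$$w_{k+1}\le qw_k-\frac\eta4a_k+\frac{\eta}{16H}\sum_{j=k}^{k+H-1}a_j+\varepsilon_0.$$
Multiply by $q^{N-1-k}$ and sum over $k<N$. For $j<N$, the positive contributions to the coefficient of $a_j$ come from at most $H$ indices $k\le j$. For these indices $q^{N-1-k}\le q^{N-1-j}$, so the total coefficient is again nonpositive. Using (19) for $j\ge N$, we get
$$\tfrac34w_N\le q^Nw_0+\Big(\frac H4+\frac{5K^7}\alpha\Big)\varepsilon_0.$$
As $H\le1/\alpha$, this gives $w_N\le12K^5q^N+7K^7\varepsilon_0/\alpha$. Finally, $\Delta^2+\|v\|^2\le2KW$ by (17). ∎

### B.4 Proof of Theorem 3

The estimators (12) are unbiased because the two samples are independent. The bound $\|\mathcal A(XU^\top)\|\le L\|X\|\|U\|$ and its sample version show that Assumption 2(b) and (c) hold with constants $\mathrm{poly}(\chi)$. Together with Theorem 1, this lets us apply Theorem 2 with $K=\mathrm{poly}(\chi)$ and $n=dr$.

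For $\bar X\in\mathcal X^*$, the norm of $\nabla\mathcal G(\bar X)^\top v=2\sum_iv_iA_i\bar X$ does not depend on $\bar X$. So the additional hypothesis in part 2 gives regularity.

Choose
$$\sigma^2=\max\{\sigma_0^2,\epsilon\},\quad\iota=c'\log\frac{nK}\epsilon,\quad\omega=\frac{c}{K^{11}\iota^4},\quad\eta=\min\Big\{\frac c{K^7\iota^3},\frac{\omega\epsilon}{84K^9\sigma^2}\Big\},\quad\alpha=\omega\eta.$$
Then $\log(\sqrt n/(\eta\sigma))=O(\log(nK\iota/\epsilon))$, so (9) holds for a large absolute constant $c'$. The noise terms in (10) and (11) are at most $\epsilon/2$, and $1/\alpha=\tilde O(1+\sigma_0^2/\epsilon)$.

The first term of (10) is at most $\epsilon/2$ once $N\ge20K^5/(\alpha\epsilon)$. The first term of (11) is at most $\epsilon/2$ once $N\ge5K^7\alpha^{-1}\log(48K^6/\epsilon)$. ∎

### B.5 Proof of Proposition 1

For $0<h\le1$ and $0\le t\le h$, consider
$$\min\ x_2^2\quad\text{subject to}\quad x_1^2=1,\quad2hx_1x_2=2ht.$$
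The optima are $\pm(1,t)$. The multiplier $Y^*=(t^2,-t/h)$ gives $S^*=uu^\top$ with $u=(t,-1)^\top$. Assumption 1 holds with $\gamma=1$ and $s=1/2$. Since $L^2\le2$ and $1\le\|Z^*\|_2\le2$, the value $\rho=1/32$ satisfies (7), and $\chi=O(1)$. For $h=1$, the hypothesis of Theorem 3(2) also holds with $\chi=O(1)$.

Let all data be exact except the second right-hand side. Its samples take the values $\pm\sigma_0$ and have mean $2ht$. For fixed $h$, compare $t=0$ with $t=t_1$, where $2ht_1=\sigma_0/(2\sqrt N)$.

The Kullback–Leibler divergence of the second law from the first is at most $1/(4N)$ per sample. By Pinsker's inequality, the laws of $N$ samples are within total variation $1/2$. The two optimal sets are at distance $t_1$. So for one of the two instances, $\Delta(\hat X)\ge t_1/2$ with probability at least $1/4$, and the risk is at least $t_1^2/16$.

Taking $h=t_1$ gives $t_1^2=\sigma_0/(4\sqrt N)$. Taking $h=1$ gives $t_1^2=\sigma_0^2/(16N)$. ∎

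## C Proof of Theorem 4

**An error bound.** On the positive semidefinite cone, define $\phi(Z)=\langle S^*,Z\rangle+\|\mathcal A(Z)-b\|$. This function is convex and nonnegative, and it vanishes exactly on the compact convex set $\mathcal Z^*$.

For each $\varepsilon>0$, compactness gives a positive lower bound for $\phi$ at distance $\varepsilon$ from $\mathcal Z^*$. Convexity along the segment to the nearest point of $\mathcal Z^*$ then gives constants $M_\varepsilon$ and $M$, independent of $\rho$, such that
$$\mathrm{dist}(Z,\mathcal Z^*)\le\varepsilon+M_\varepsilon\phi(Z),\qquad\operatorname{tr}Z\le M(1+\phi(Z))\qquad\text{for all }Z\succeq0. \tag{20}$$
Since $\phi(XX^\top)\le\mathcal E+\sqrt{\mathcal E/\rho}$, inequalities (16) and (20) give (P3) for all large $R$.

**Approximate second-order stationarity.** Fix $\rho$. Below, $o(1)$ refers to $N\to\infty$, and expectations include the random index $k$. All functions of the iterates that appear are bounded.

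Fix $\kappa>0$ and take $K\ge1/\kappa$ in Assumption 2. For large $N$, condition (9) holds with $\iota=O(\log N)$, and $H\le N$. Summing Lemma 4, with any constant in place of $f^*$, gives
$$\frac1N\sum_{j<2N}\mathbb E\|\nabla_j\|^2=O\Big(\frac1{\eta N}+\frac\alpha\eta+\eta\Big)=O(N^{-1/4}).$$
Lemma 3 has $1/\theta=O(\log^4N)$. Hence, for every $\kappa>0$,
$$\mathbb E\|\nabla_k\|=o(1),\qquad\mathbb P\big(\lambda_{\min}(\nabla_X^2\mathcal L(X^{(k)},Y^{(k)}))<-\kappa\big)=o(1). \tag{21}$$

**The dual update.** For any fixed $\bar Y$ in the dual ball,
$$\|Y^{(j+1)}-\bar Y\|^2\le\|Y^{(j)}-\bar Y\|^2+2\alpha\langle Y^{(j)}-\bar Y,\widehat{\mathcal G}(X^{(j)};\xi^{(j)})\rangle+\alpha^2K^2.$$
Summing gives $\mathbb E\langle Y^{(k)}-\bar Y,\mathcal G_k\rangle\ge-o(1)$, uniformly in $\bar Y$. Put $\bar Z=\mathbb EZ$, and take $\bar Y=Y^*+u$, where $u$ is a unit vector aligned with $\mathcal A(\bar Z)-b$. We obtain
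$$\phi(\bar Z)+\rho\,\mathbb E\|\mathcal G_k\|^2\le\mathbb E\big[\langle Y^{(k)}-Y^*,\mathcal G_k\rangle+\mathcal E_k\big]+o(1). \tag{22}$$

**Part 1.** Take any $Z^*\in\mathcal Z^*$. Where the Hessian is at least $-\kappa I$, relations (14) and (15) bound the integrand in (22) by
$$\tfrac12R\|\nabla_k\|+(\kappa/2+2\rho L^2\operatorname{tr}Z)\operatorname{tr}Z^*.$$
Since $\kappa$ is arbitrary, (20) and (21) give
$$\phi(\bar Z)\le2\rho L^2M\,(1+\phi(\bar Z))\operatorname{tr}Z^*+o(1).$$
Thus $\limsup_N\phi(\bar Z)=O(\rho)$ as $\rho\to0$. Part 1 follows from (20).

**Part 2.** Take $Z^*$ in the relative interior of $\mathcal Z^*$, and let $Q$ project onto its column space. That space contains the column space of every solution, so $\langle Q^\perp,\bar Z\rangle\le\sqrt d\,\mathrm{dist}(\bar Z,\mathcal Z^*)$.

Since $\operatorname{rank}Z^*\le r$, Lemma 2 applies. Insert (6) into (22) and use (21), with $\kappa$ and $t$ arbitrarily small. After dividing by the fixed $\rho$, we get
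$$\mathbb E\|\mathcal G_k\|^2\le2L^2\|Z^*\|_2\sqrt d\;\mathrm{dist}(\bar Z,\mathcal Z^*)+o(1).$$
By part 1, the right side vanishes in the iterated limit. So does $\mathbb E\phi(Z)\le\phi(\bar Z)+(\mathbb E\|\mathcal G_k\|^2)^{1/2}$. Taking expectations in the first inequality of (20) completes the proof. ∎
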